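# Profile-Free Resolvent Bounds under Quadratic-Form Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $p\times n$ matrix $X$ with independent, square-integrable columns $x_i$. Put $\Sigma_i=\mathbb E[x_ix_i^*]$ and $G^z=(\frac1nXX^*-zI_p)^{-1}$. From the profile $(\Sigma_i)$ alone we build a deterministic matrix $G_\sharp^z$, by treating the leading eigendirection of each $\Sigma_i$ as a mean. We bound $\operatorname{Tr}(A(G^z-G_\sharp^z))$ in $L^q$ using only $n$, a norm of $A$, and moments of centered quadratic forms of the columns. Nothing is assumed about the aspect ratio or about the sizes, repetitions or commutation of the $\Sigma_i$. For operator-norm tests the rate is minimax optimal for every $q\ge1$. The distance from $G_\sharp^z$ to the classical equivalent is at most a constant times a sum of squared leverages. As a result, both comparison theorems of Louart are strengthened for the classical equivalent as well. The constants are uniform on compact subsets of $\mathbb C\setminus[0,\infty)$.

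**Keywords:** deterministic equivalents; sample covariance matrices; quadratic forms; leverage; minimax rates. **MSC:** 60B20, 15B52.

## Introduction

Let $X=(x_1,\dots,x_n)$ have independent real or complex columns with finite second moments, and write
$$\Sigma_i:=\mathbb E[x_ix_i^*],\qquad G^z:=\Big(\frac1nXX^*-zI_p\Big)^{-1},\qquad z\in\mathbb C\setminus[0,\infty).$$
We ask how accurately $\operatorname{Tr}(AG^z)$ can be predicted from the profile $(\Sigma_i)$ when the only other information is the size of the centered quadratic forms $x_i^*Bx_i-\operatorname{Tr}(\Sigma_iB)$.

Concentration of these forms is the classical route to the Marchenko–Pastur law with dependent coordinates [MP67, BZ08, Yas14]. For unequal $\Sigma_i$, the standard prediction is the matrix $\tilde G^z$ given by the columnwise fixed-point equation of [WCDS12]. The closest earlier work is that of Louart [Lou], who bounds $\operatorname{Tr}(A(G^z-\tilde G^z))$ in $L^q$ at every finite $p,n$. His operator-norm bound is multiplied by a trace factor and by a coefficient $\tau_\Sigma$ that counts repetitions in the profile. His Hilbert–Schmidt bound needs a size condition and contains a coefficient $\sigma_\Sigma$ that measures approximate commutation.

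Some dependence on the profile is unavoidable for $\tilde G^z$. If $X=\sqrt n\,I_n$, no quadratic form fluctuates, yet $\operatorname{Tr}(G^z-\tilde G^z)$ has order $n$. We show that the whole obstruction comes from one direction per column. Moving the leading eigendirection of each $\Sigma_i$ from the covariance into the mean gives an equivalent $G^z_\sharp$ which, for $q\ge2$ and every profile, satisfies
$$\big\|\operatorname{Tr}(A(G^z-G^z_\sharp))\big\|_{L^q}\lesssim|A|_{\rm op}\Big(\frac{M}{\sqrt n}+\frac{M^2}{n}\Big).$$
Here $M$ bounds the centered quadratic forms in $L^q$ for $|B|_{\rm op}\le1$. For $M\le n$, no function of the profile achieves a better worst-case rate. We also treat $1\le q<2$ and Hilbert–Schmidt tests. Returning to $\tilde G^z$ costs a single additive term.

The proofs use three interpolations in place of a quantitative stability analysis. The first exchanges the columns for noncentral Gaussian vectors, the second takes the Gaussian model to its fixed-point equation, and the third joins $G_\sharp^z$ to $\tilde G^z$.

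Section 1 contains the statements, the comparison with earlier work, and examples. The deterministic arguments are in Section 2 and the probabilistic ones in Section 3. Two auxiliary results are placed in the appendix.

## Notation

The operator, Hilbert–Schmidt and nuclear norms are $|\cdot|_{\rm op}$, $|\cdot|_{\rm HS}$ and $|\cdot|_*$. We put $|\Sigma|^\infty_\nu:=\max_i|\Sigma_i|_\nu$ and $\Re T:=(T+T^*)/2$, and $\preceq$ is the Loewner order. For $z\notin[0,\infty)$, we let $w$ be the square root of $-z$ with $\Re w>0$. Complex Gaussian vectors are circularly symmetric about their means.

A compact set $K\subset\mathbb C\setminus[0,\infty)$ is fixed, with $-1\in K$ for convenience, and $z$ ranges over $K$. The constants in $\lesssim,\gtrsim,\asymp$, and those denoted by $c>0$, depend only on $K$ and the moment order $q$.

## 1 Main results and examples

### 1.1 Deterministic results

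Both equivalents solve the information-plus-noise system below. It goes back to [DS07, HLN07] and appears with general column covariances in [ZZXS25]. Its solvability also follows from [HRS07]. We give a proof because we need the approximation scheme that comes with it.

**Theorem 1.1.** *Let $m_i\in\mathbb C^p$ and $C_i\succeq0$, $i\le n$, be arbitrary. For each $z\notin[0,\infty)$, exactly one tuple $(F,\delta_1,\dots,\delta_n)$ with $\Re(wF)\succeq0$ and $\Re(\delta_i/w)\ge0$ satisfies*
$$F=\Big(-zI_p+\sum_i(\delta_iC_i+D_im_im_i^*)\Big)^{-1},\qquad \delta_i=D_i-D_i^2\,m_i^*Fm_i,\qquad D_i:=\frac1{1+\operatorname{Tr}(C_iF)}.\tag{1.1}$$
*As a function of $z$, $F$ is the Stieltjes transform of a positive matrix-valued measure on $[0,\infty)$ of mass $I_p$.*

Put $S_i:=\Sigma_i/n$. The data $(0,S_i)$ give the classical equivalent $\tilde G^z$. This is the matrix of [Lou, Theorem 1.1]: its coefficients $\delta_i$ lie in the cone generated by $1$ and $w^2$, which implies the sign conditions above.

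From now on, unless stated otherwise, $m_i$ is a leading eigenvector of $S_i$ and
$$|m_i|^2=|S_i|_{\rm op},\qquad C_i:=S_i-m_im_i^*.\tag{1.2}$$
Any choice is allowed if the leading eigenvalue is multiple. We define $G^z_\sharp$ as the solution $F$ of (1.1) for these data.

With $Q:=\tilde G^z|_{z=-1}$, define the *leverages* and the associated error terms by
$$\ell_i:=\frac{m_i^*Qm_i}{1+\operatorname{Tr}(S_iQ)},\qquad \Lambda_{\rm op}:=\sum_i\ell_i^2,\qquad \Lambda_{\rm HS}:=\Big(\Lambda_{\rm op}\min\Big\{1,\Lambda_{\rm op},\frac{|\Sigma|^\infty_{\rm op}}n\Big\}\Big)^{1/2}.$$

**Theorem 1.2 (Distance between the equivalents).** *For every profile,*
$$|G_\sharp^z-\tilde G^z|_*\lesssim\Lambda_{\rm op},\qquad |G_\sharp^z-\tilde G^z|_{\rm HS}\lesssim\Lambda_{\rm HS}.$$

We next relate these terms to Louart's coefficients. Let $n_i:=\#\{j:\Sigma_j=\Sigma_i\}$. For matrices $T_i\succeq0$, set
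$$\tau_\Sigma:=\max_i\frac{1+|\Sigma_i|_{\rm op}}{1+\frac{n_i}n|\Sigma_i|_{\rm op}},\qquad \sigma(T):=\big(1+\dim_{\mathbb R}\operatorname{span}\{T_i\}\big)\Big(1+\frac1n\sum_i|\Sigma_i-T_i|_{\rm op}\Big).$$
His coefficient $\sigma_\Sigma$ is the infimum of $\sigma(T)$ over real, pairwise commuting families.

**Proposition 1.3.** *One has $\Lambda_{\rm op}\le\tau_\Sigma^2/n\le\tau_\Sigma$. For every family $T_i\succeq0$, commuting or not, $\Lambda_{\rm op}\le\sigma(T)|\Sigma|^\infty_{\rm op}/n$. In particular, $\Lambda_{\rm HS}\le\sqrt{\sigma_\Sigma}\,|\Sigma|_{\rm op}^\infty/n$.*

### 1.2 Probabilistic results

#### 1.2.1 Quadratic-form moduli

We use the moduli of [Lou]:
$$M_\nu^{(q)}:=\max_i\sup_{|B|_\nu\le1}\big\|x_i^*Bx_i-\operatorname{Tr}(\Sigma_iB)\big\|_{L^q},\qquad\nu\in\{{\rm op},{\rm HS}\}.$$
They increase with $q$, and $M^{(q)}_{\rm HS}\le M^{(q)}_{\rm op}\le\sqrt p\,M^{(q)}_{\rm HS}$. The next two theorems hold for all $p,n$ and all profiles. A bound containing an infinite modulus is void.

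#### 1.2.2 Operator-norm route

**Theorem 1.4 (Profile-free operator-norm comparison).** *For $q\ge1$, $r\in[1,2]$ and deterministic $A$,*
$$\big\|\operatorname{Tr}(A(G^z-G_\sharp^z))\big\|_{L^q}\lesssim|A|_{\rm op}\,\mathcal E_{\rm op},\qquad \mathcal E_{\rm op}:=\frac{M_{\rm op}^{(q)}}{n^{1-1/(q\wedge2)}}+\frac{(M_{\rm op}^{(r)})^r}{n^{r-1}}.$$
*The same holds for $\tilde G^z$ with $\mathcal E_{\rm op}+\Lambda_{\rm op}$ in place of $\mathcal E_{\rm op}$.*

#### 1.2.3 Hilbert–Schmidt-norm route

Set
$$\kappa:=\min\Big\{\frac1{\sqrt n},\frac{|\Sigma|^\infty_{\rm HS}}n\Big\},\qquad L_{\rm HS}^{(q)}:=M_{\rm HS}^{(q)}+\kappa M_{\rm op}^{(q)}.$$
One may always replace $\kappa$ by $n^{-1/2}$, which removes all reference to the profile. If either $p=O(n)$ or $\sqrt p\,|\Sigma|_{\rm HS}^\infty=O(n)$, then $L^{(q)}_{\rm HS}=O(M^{(q)}_{\rm HS})$.

**Theorem 1.5 (Profile-free Hilbert–Schmidt comparison).** *For $q\ge1$, $r\in[1,2]$ and deterministic $A$,*
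$$\big\|\operatorname{Tr}(A(G^z-G_\sharp^z))\big\|_{L^q}\lesssim|A|_{\rm HS}\,\mathcal E_{\rm HS},\qquad \mathcal E_{\rm HS}:=\frac{L_{\rm HS}^{(q)}}{n^{1-1/(q\wedge2)}}+L_{\rm HS}^{(r)}\Big(\frac{M_{\rm op}^{(r)}}n\Big)^{r-1}.$$
*The same holds for $\tilde G^z$ with $\mathcal E_{\rm HS}+\Lambda_{\rm HS}$ in place of $\mathcal E_{\rm HS}$.*

#### 1.2.4 Resolvent sandwiches

Replace $-zI_p$ by $tA-zI_p$ in (1.1). Let $\mathcal T_\sharp[A]$ and $\tilde{\mathcal T}[A]$ denote $-\partial_tF|_{t=0}$ for the data (1.2) and $(0,S_i)$, respectively.

**Corollary 1.6.** *For deterministic $A,B$ and $\nu\in\{{\rm op},{\rm HS}\}$,*
$$\big\|\operatorname{Tr}\big(B(G^zAG^z-\mathcal T_\sharp[A])\big)\big\|_{L^q}\lesssim|A|_{\rm op}|B|_\nu\,\mathcal E_\nu.$$
*The same holds for $\tilde{\mathcal T}[A]$ with $\mathcal E_\nu+\Lambda_\nu$.*

### 1.3 Rates, comparisons, and examples

#### 1.3.1 Comparison with earlier results

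Take $q\ge2$ and $r=2$. For real columns and $|A|_{\rm op}\le1$, [Lou, Theorem 1.4] bounds the error of $\tilde G^z$ by a constant times
$$\Big(1+\frac{|\Sigma|_*^\infty}n\Big)^{3/2}\Big[\frac{\tau_\Sigma M^{(q)}_{\rm op}}{\sqrt n}+\frac{\tau_\Sigma^2+(M^{(2)}_{\rm op})^2}n\Big],$$
with exponent $1$ instead of $3/2$ when $z<0$. For the same matrix $\tilde G^z$, Theorem 1.4 and Proposition 1.3 give
$$\frac{M^{(q)}_{\rm op}}{\sqrt n}+\frac{(M^{(2)}_{\rm op})^2}n+\Lambda_{\rm op},\qquad\Lambda_{\rm op}\le\frac{\tau_\Sigma^2}n.$$

For $|A|_{\rm HS}\le1$, [Lou, Theorem 1.6] assumes $\sqrt p\,|\Sigma|^\infty_{\rm HS}=O(n)$ and gives
$$\frac{M^{(q)}_{\rm HS}}{\sqrt n}+\sigma_\Sigma\frac{\sqrt p\,(M^{(2)}_{\rm HS})^2+|\Sigma|^\infty_{\rm HS}}n.$$
Under that assumption, or under $p=O(n)$ alone, we obtain
$$\frac{M^{(q)}_{\rm HS}}{\sqrt n}+\frac{M^{(2)}_{\rm HS}M^{(2)}_{\rm op}+\sqrt{\sigma_\Sigma}\,|\Sigma|^\infty_{\rm op}}n.$$
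The choice $r=1$ improves his two bounds for $q\ge1$ in the same way. With $G^z_\sharp$, the remaining profile terms disappear.

Zhuang, Zhang, Xu and Song [ZZXS25] use (1.1) with the true means and covariances. They treat linear images of i.i.d. coordinates in proportional dimensions, with bounded covariances and a bounded mean matrix. Our $m_i$ need not be related to $\mathbb E x_i$, and the columns may be centered. The local laws of [FMPW26, MM26] approach the spectrum, which our estimates do not. They assume a common bounded covariance, $p\asymp n$, and concentration at all moment orders.

Several tools are borrowed.

- Columnwise Lindeberg replacement under quadratic-form hypotheses is used by Yaskov [Yas14], with centered Gaussian columns.
- The interpolation in Section 3.2 is that of Bandeira, Boedihardjo and van Handel [BBvH23], applied here to a log-determinant. Its limit is identified as in [HT05].
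- The potential in Section 2.3 is a form of the mutual-information equivalent of [HLN07].
- From [Lou] we take the span lemma, the pairing of eigendirections in Lemma A.1, and the passage to sandwiches by Cauchy's formula.

#### 1.3.2 Selected illustrations

Fix $q\ge2$.

**Many strong signals.** Let $x_i=v_i+g_i$ with $g_i\sim\mathcal N(0,I_p)$ and $|v_i|^2\asymp p\asymp n$. Suppose that the $v_i$ form $k$ classes of equal size. Then $M^{(q)}_{\rm op}=O(\sqrt n)$. For $|A|_{\rm op}\le1$, the bound in [Lou, Example 1.8] is $O(k)$. Ours is $O(1+k^2/n)$ for $\tilde G^z$ and $O(1)$ for $G_\sharp^z$.

**Unbounded traces.** Let the columns be centered Gaussian with covariance eigenvalues $j^{-3/4}$, $j\le p$, in arbitrary bases. Then $M^{(q)}_{\rm op}=O(1)$ and $\Lambda_{\rm op}\le1/n$. The error is $O(|A|_{\rm op}/\sqrt n)$ for every $p$. The earlier bound gives this rate only for $p=O(n^4)$.

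#### 1.3.3 Optimality

**Proposition 1.7.** *Take $z=-1$.*

1. *Let $q\ge1$, $r=q\wedge2$, $p=n$ and $0<M\le n$. There are two models with the same profile and $M^{(q)}_{\rm op}\le M$ such that, for every $a\in\mathbb C$, one of them satisfies*
$$\|\operatorname{Tr}G^z-a\|_{L^q}\gtrsim n^{1/r-1}M+n^{1-r}M^r.$$
2. *Let $q\ge2$, $p=n$ and $M_0\le M\le\sqrt n$, with $M_0$ a large constant. There are two models with $\Sigma_i=I_n$ and $M^{(q)}_{\rm HS}\lesssim M$ such that, for every $a\in\mathbb C$, one of them satisfies*
$$\|n^{-1/2}\operatorname{Tr}G^z-a\|_{L^q}\gtrsim M^2/\sqrt n.$$
3. *Whenever $p$ divides $n$, there is a model with vanishing moduli for which $|G^z-\tilde G^z|_*\asymp\Lambda_{\rm op}\asymp p^2/n$ and $|G^z-\tilde G^z|_{\rm HS}\asymp\Lambda_{\rm HS}$.*

Thus no equivalent computed from the profile improves the worst-case rate of Theorem 1.4. For Theorem 1.5 we claim optimality only in the range of part 2. Part 3 shows that the leverage terms cannot be dropped for $\tilde G^z$.

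## 2 Deterministic equivalents with a mean component

Put $\varepsilon:=\frac14\min_{z\in K}|w|\Re w$. Throughout the proofs, $-zI_p$ is replaced by $E-zI_p$, both in $G=G^z$ and in (1.1), where $E$ is a deterministic matrix with $|E|_{\rm op}<2\varepsilon$. We prove Theorems 1.2, 1.4 and 1.5 uniformly for $|E|_{\rm op}\le\varepsilon$. The symbol $\partial_A$ denotes the derivative in $E$ in the direction $A$.

### 2.1 Resolvent calculus

**Lemma 2.1.** *Let $H\succeq0$, $R:=(H+E-z)^{-1}$ and $R_0:=(H+I)^{-1}$. Then $R^*R,\,RR^*\preceq c^{-1}R_0$. For $S\succeq0$,*
$$|\operatorname{Tr}SR|\lesssim\operatorname{Tr}SR_0,\qquad|\operatorname{Tr}SRAR|\lesssim|A|_{\rm op}\operatorname{Tr}SR_0,\qquad\Re\big(w(1+\operatorname{Tr}SR)\big)\gtrsim1+\operatorname{Tr}SR_0.$$

*Proof.* Since $-z=w^2$,
$$\Re\big((H+E-z)/w\big)\succeq\Re(1/w)H+\tfrac12(\Re w)I\succeq c(H+I).$$
So $V:=R_0^{1/2}(H+E-z)R_0^{1/2}/w$ has bounded norm and $\Re V\succeq cI$. Its inverse has the same two properties, because $\Re(V^{-1})=V^{-1}(\Re V)(V^{-1})^*$. All assertions follow from $wR=R_0^{1/2}V^{-1}R_0^{1/2}$. ∎

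For any matrix $Y$ with $p$ rows, let $G:=(YY^*+E-z)^{-1}$. Block inversion gives
$$\mathcal H(Y):=\begin{pmatrix}wI+E/w&Y\\-Y^*&wI\end{pmatrix},\qquad\mathcal R:=\mathcal H(Y)^{-1}=\begin{pmatrix}wG&-GY\\Y^*G&(I-Y^*GY)/w\end{pmatrix}.\tag{2.1}$$
Since $\Re\mathcal H(Y)\succeq\frac12(\Re w)I$, we have $\Re\mathcal R\succeq0$ and $|\mathcal R|_{\rm op}\lesssim1$.

### 2.2 The fixed point and its Gaussian approximants

In this subsection the data $(m_i,C_i)$ are arbitrary. Put $\mathsf m:=(m_1,\dots,m_n)$ and $\mathcal B:=\mathcal H(\mathsf m)$. Let $\Xi$ have independent centered complex Gaussian columns with covariances $C_i$. Define
$$\mathcal W:=\begin{pmatrix}0&\Xi\\-\Xi^*&0\end{pmatrix},\qquad\mathcal S[T]:=\mathbb E[\mathcal WT\mathcal W^*]=\begin{pmatrix}\sum_i(T_{22})_{ii}C_i&0\\0&\operatorname{Diag}(\operatorname{Tr}C_iT_{11})\end{pmatrix}.$$
Consider the Dyson equation
$$(\mathcal B+\mathcal S[\Pi])\,\Pi=I,\qquad\Re\Pi\succeq0.\tag{2.2}$$
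By block inversion, its solutions correspond bijectively to those of (1.1), through
$$\Pi_{11}=wF,\qquad(\Pi_{22})_{ii}=\delta_i/w,\qquad\Pi_{12}=-F\,\mathsf m\operatorname{Diag}(D_i).\tag{2.3}$$

Let $(f_a)$ be the standard basis of $\mathbb C^N$. For $\alpha\in[0,1]$, let $Y_{N,\alpha}$ have $nN$ independent complex Gaussian columns $y_{ia}\in\mathbb C^p\otimes\mathbb C^N$, with
$$\text{mean }\ m_i\otimes f_a,\qquad\text{covariance }\ C_i\otimes\big(\alpha f_af_a^*+(1-\alpha)I_N/N\big).$$
For this matrix we use (2.1) with $E\otimes I_N$. We write $\langle\cdot\rangle$ for the normalized partial trace over $\mathbb C^N$.

By the resolvent identity, $Y\mapsto\operatorname{Tr}(T\mathcal R)$ is $O(|T|_{\rm HS})$-Lipschitz for the Hilbert–Schmidt norm. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}\operatorname{Tr}(T\mathcal R)\lesssim\gamma|T|_{\rm HS}^2,\qquad\gamma:=\max_i|C_i|_{\rm op}.\tag{2.4}$$

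**Proposition 2.2.** *Equation (2.2) has a unique solution. It is holomorphic in $E$ and jointly smooth in $E$ and the data. For $Y_{N,0}$, one has $\mathbb E\langle\mathcal R\rangle\to\Pi$ as $N\to\infty$, and the derivatives in $E$ converge too.*

*Proof.* Let $\Pi,\Pi'$ be solutions, with real parts $P,P'$. Then
$$P=\Pi(\Re\mathcal B+\mathcal S[P])\Pi^*,\qquad P'=\Pi'^*(\Re\mathcal B+\mathcal S[P'])\Pi'.$$
Hence $P,P'\succ0$, and for some $\varrho<1$ we have $\Pi\mathcal S[P]\Pi^*\preceq\varrho P$ and $\Pi'^*\mathcal S[P']\Pi'\preceq\varrho P'$. Put $\|T\|:=|P^{-1/2}TP'^{-1/2}|_{\rm op}$. Cauchy–Schwarz in the expectation defining $\mathcal S$ gives
$$|u^*\Pi\mathcal S[T]\Pi'v|\le\|T\|\,(u^*\Pi\mathcal S[P]\Pi^*u)^{1/2}(v^*\Pi'^*\mathcal S[P']\Pi'v)^{1/2}.$$
Thus $\|\Pi\mathcal S[T]\Pi'\|\le\varrho\|T\|$. Since $\Pi-\Pi'=-\Pi\mathcal S[\Pi-\Pi']\Pi'$, uniqueness follows. The linearization $T\mapsto T+\Pi\mathcal S[T]\Pi$ is invertible for the same reason, so the implicit function theorem gives the regularity.

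For existence, take $\alpha=0$. Gaussian integration by parts in $\mathbb E[\mathcal H\mathcal R]=I$, followed by the partial trace, gives
$$I=\mathcal B\,\mathbb E\langle\mathcal R\rangle+\mathbb E\big[\mathcal S[\langle\mathcal R\rangle]\langle\mathcal R\rangle\big].$$
By (2.4), the entries of $\langle\mathcal R\rangle$ have variance $O(\gamma/N)$. Every limit point of the bounded sequence $\mathbb E\langle\mathcal R\rangle$ therefore solves (2.2). Uniqueness gives convergence, and Vitali's theorem gives convergence of the derivatives. ∎

*Proof of Theorem 1.1.* Only the representation remains. For $E=0$, each $\mathbb E\langle G\rangle$ is the Stieltjes transform of a positive matrix measure on $[0,\infty)$, with mass $I_p$ and first moment $\sum_i(m_im_i^*+C_i)$. These measures are tight, and any weak limit represents $F$. ∎

**Lemma 2.3.** *Let $F^\circ$ be the value of $F$ at $z=-1$, $E=0$. Then $|F|_{\rm op}\lesssim1$ and $|\partial_A\Pi|_{\rm HS}\lesssim|A|_{\rm HS}$. For $S\succeq0$,*
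$$|\operatorname{Tr}SF|\lesssim\operatorname{Tr}SF^\circ,\qquad|\operatorname{Tr}S\,\partial_AF|\lesssim|A|_{\rm op}\operatorname{Tr}SF^\circ,\qquad|1+\operatorname{Tr}SF|\gtrsim1+\operatorname{Tr}SF^\circ.$$

*Proof.* Apply Lemma 2.1 to $H=Y_{N,0}Y_{N,0}^*$ and $S\otimes I_N/N$, take expectations, and let $N\to\infty$. For $\partial_A\Pi$, use $|\partial_A\mathcal R|_{\rm HS}\lesssim\sqrt N|A|_{\rm HS}$ and $|\langle T\rangle|_{\rm HS}\le N^{-1/2}|T|_{\rm HS}$. ∎

### 2.3 From the classical equivalent to the corrected one

*Proof of Theorem 1.2.* For $\theta\in[0,1]$, let $F_\theta$ solve (1.1) with data $(\sqrt\theta\,m_i,\;S_i-\theta m_im_i^*)$. Then $F_0=\tilde G$ and $F_1=G_\sharp$. The path is continuous on $[0,1]$ and smooth on $(0,1)$. For a matrix $T$, put
$$h_i(T):=m_i^*Tm_i,\qquad u_i(T):=1+\operatorname{Tr}(S_iT)-\theta h_i(T),$$
and let $\ell_i(\theta):=h_i(F_\theta)/u_i(F_\theta)$.

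*Step 1: a derivative formula.* With local branches of the logarithms, define
$$\mathcal L_\theta(T):=\operatorname{Tr}((E-z)T)-\log\det T+\sum_i\Big(\log u_i(T)+\frac{\theta h_i(T)}{u_i(T)}\Big).$$
Its gradient is
$$E-z-T^{-1}+\sum_i\Big[\Big(\frac1{u_i}-\frac{\theta h_i}{u_i^2}\Big)(S_i-\theta m_im_i^*)+\frac{\theta m_im_i^*}{u_i}\Big],$$
which vanishes at $F_\theta$ by (1.1). So $\Phi:=\mathcal L_\theta(F_\theta)$ may be differentiated with $F_\theta$ frozen. This gives
$$\partial_A\Phi=\operatorname{Tr}(AF_\theta),\qquad\partial_\theta\Phi=\theta\sum_i\ell_i(\theta)^2.\tag{2.5}$$
Equating mixed derivatives and integrating,
$$\operatorname{Tr}\big(A(G_\sharp-\tilde G)\big)=2\int_0^1\theta\sum_i\ell_i(\theta)\,\partial_A\ell_i(\theta)\,d\theta.\tag{2.6}$$

*Step 2: reduction to $z=-1$.* A superscript $\circ$ denotes evaluation at $z=-1$, $E=0$. Put
$$J:=\int_0^1\theta\sum_i\ell_i^\circ(\theta)^2\,d\theta.$$
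Lemma 2.3, with $S=m_im_i^*$ and with $S=S_i-\theta m_im_i^*$, gives
$$|\ell_i(\theta)|\lesssim\ell_i^\circ(\theta),\qquad|\partial_A\ell_i(\theta)|\lesssim|A|_{\rm op}\,\ell_i^\circ(\theta).$$
By (2.3), $\sqrt\theta\,\ell_i(\theta)=-m_i^*\Pi_{12}e_i$, where $(e_i)$ is the standard basis. Hence
$$\theta\sum_i|\partial_A\ell_i(\theta)|^2\le\max_i|m_i|^2\,|\partial_A\Pi|^2_{\rm HS}\lesssim\frac{|\Sigma|^\infty_{\rm op}}n|A|^2_{\rm HS}.$$
Insert these bounds in (2.6). Duality, with Cauchy–Schwarz in the second case, yields
$$|G_\sharp-\tilde G|_*\lesssim J,\qquad|G_\sharp-\tilde G|^2_{\rm HS}\lesssim J\,|\Sigma|^\infty_{\rm op}/n.$$
We also have $|G_\sharp-\tilde G|_{\rm HS}^2\lesssim\min\{J,J^2\}$, since $|T|^2_{\rm HS}\le|T|_{\rm op}|T|_*\le|T|_*^2$. It remains to prove that $J\le2\Lambda_{\rm op}$.

*Step 3: a variational bound.* For $u>0$ and $h\ge0$, let
$$\psi(u,h):=\begin{cases}\log u+h/u,&h\le u,\\1+\log h,&h\ge u.\end{cases}$$
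This function is $C^1$, with $\partial_u\psi\ge0$ and $\partial_h\psi=1/\max\{u,h\}$. It is nonnegative when $u\ge1$. Therefore
$$\widehat{\mathcal L}_\theta(T):=\operatorname{Tr}T-\log\det T+\sum_i\psi\big(u_i(T),\theta h_i(T)\big)$$
attains its minimum over $T\succ0$. At a minimizer,
$$T^{-1}=I+\sum_i\Big[(\partial_u\psi)\,(S_i-\theta m_im_i^*)+\frac{\theta m_im_i^*}{\max\{u_i,\theta h_i\}}\Big].$$
In particular $T^{-1}\succ\theta m_im_i^*/\max\{u_i,\theta h_i\}$. This means $\theta h_i<\max\{u_i,\theta h_i\}$, so $\theta h_i<u_i$. The minimizer thus solves (1.1) with $\delta_i>0$, and equals $F^\circ_\theta$ by uniqueness. It follows that $\Phi^\circ(\theta)=\min\widehat{\mathcal L}_\theta$.

Use $Q=F_0^\circ$ as a competitor at $\theta=1$. By (2.5) and the identity $\psi(vu,vh)=\psi(u,h)+\log v$,
$$J=\Phi^\circ(1)-\Phi^\circ(0)\le\widehat{\mathcal L}_1(Q)-\widehat{\mathcal L}_0(Q)=\sum_i\psi(1-\ell_i,\ell_i).$$
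If $\ell\le\frac12$, then $\psi(1-\ell,\ell)\le-\ell+\ell/(1-\ell)\le2\ell^2$. If $\ell\ge\frac12$, then $\psi(1-\ell,\ell)=1+\log\ell\le\ell\le2\ell^2$. ∎

### 2.4 Bounds on the leverages

*Proof of Proposition 1.3.* Write $Q^{-1}=I+\sum_jd_jS_j$, where $d_j=(1+\operatorname{Tr}S_jQ)^{-1}\in(0,1]$. Equal matrices $S_j$ have equal weights, so $Q^{-1}\succeq I+n_id_im_im_i^*$. Hence
$$\ell_i\le\frac{d_i|m_i|^2}{1+n_id_i|m_i|^2}\le\frac{|\Sigma_i|_{\rm op}}{n+n_i|\Sigma_i|_{\rm op}}\le\frac{\min\{\tau_\Sigma,|\Sigma|^\infty_{\rm op}\}}n.\tag{2.7}$$
Since $\tau_\Sigma\le n$, the first assertion follows.

For the second, we use [Lou, Lemma 3.7]: if $B_i\succeq0$ and $\sum_iB_i\preceq I$, then $\sum_i|B_i|_{\rm op}\le\dim_{\mathbb R}\operatorname{span}\{B_i\}$.

Let $k:=\dim_{\mathbb R}\operatorname{span}\{T_i\}$ and $\eta:=\frac1n\sum_i|\Sigma_i-T_i|_{\rm op}$. Put $P_i:=d_iQ^{1/2}S_iQ^{1/2}$ and $P_i':=d_iQ^{1/2}T_iQ^{1/2}/n$. Then $\sum_iP_i\preceq I$ and $\sum_i|P_i-P_i'|_{\rm op}\le\eta$, so $\sum_iP'_i\preceq(1+\eta)I$. Consequently
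$$\sum_i\ell_i\le\sum_i|P_i|_{\rm op}\le\eta+k(1+\eta)\le\sigma(T).$$
Combine this with (2.7). ∎

## 3 Probabilistic estimates

### 3.1 One-column estimates

Fix a deterministic $H\succeq0$ and let $R:=(H+E-z)^{-1}$. Let $y$ be a random vector with $S:=\mathbb E[yy^*]$, and put
$$\mu_\nu^{(q)}:=\sup_{|B|_\nu\le1}\|y^*By-\operatorname{Tr}SB\|_{L^q},\qquad R_y:=(H+yy^*+E-z)^{-1}.$$
Fix $A$ with $|A|_\nu\le1$. By Sherman–Morrison, $\operatorname{Tr}(AR_y)=\operatorname{Tr}(AR)-\phi(y)$, where
$$\phi(y):=\frac{y^*RARy}{1+y^*Ry}.\qquad\text{We compare }\phi(y)\text{ with }\quad\phi_0:=\frac{\operatorname{Tr}SRAR}{1+\operatorname{Tr}SR}.$$

**Lemma 3.1.** *Let $b$ be given by any one of the following:*

- *(a) $\nu={\rm op}$ and $b=1$;*
- *(b) $\nu={\rm HS}$ and $b=|S|_{\rm HS}$;*
- *(c) $\nu={\rm HS}$ and $b^2=\mathbb E\big[|AR_yy|^2+|A^*R_y^*y|^2\big]$.*

*Then, for $q\ge1$ and $r\in[1,2]$,*
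$$\|\phi(y)-\phi_0\|_{L^q}\lesssim\mu_\nu^{(q)}+b\mu_{\rm op}^{(q)},\tag{3.1}$$
$$|\mathbb E\phi(y)-\phi_0|\lesssim\big(\mu_\nu^{(r)}+b\mu_{\rm op}^{(r)}\big)\big(\mu_{\rm op}^{(r)}\big)^{r-1}.\tag{3.2}$$

*Proof.* Put $t:=y^*Ry$ and $s(B):=y^*RBRy$, and denote their means by $t_0$ and $s_0(B)$. Let $T:=|1+t_0|$ and $\zeta:=|t-t_0|/T$. Lemma 2.1 gives
$$T\gtrsim1,\qquad|1+t|\gtrsim1,\qquad\mathbb E|1+t|\lesssim T,\qquad\mathbb E\zeta\lesssim1,\qquad\|\zeta\|_{L^q}\lesssim\mu_{\rm op}^{(q)}/T.$$

For any splitting $A=A_0+A_1$, set
$$\beta:=|A_0|_{\rm op}+|s_0(A_1)|,\qquad U:=|s(A)-s_0(A)|+|s(A_1)-s_0(A_1)|.$$
Applying Lemma 2.1 to the part $A_0$ shows that $|\phi_0|\lesssim\beta$ and $|\phi|\lesssim\beta+U$. We have the identity
$$\phi-\phi_0=\frac{s(A)-s_0(A)}{1+t_0}-\phi\,\frac{t-t_0}{1+t_0}.$$
Using it when $\zeta\le1$, and the preceding bounds when $\zeta>1$, we get
$$|\phi-\phi_0|\lesssim U+\beta\min\{\zeta,1\}.\tag{3.3}$$
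Let $\chi$ be the right-hand side of the identity with $\phi_0$ in place of $\phi$. Then $\mathbb E\chi=0$ and $|\chi|\lesssim U+\beta\zeta$. Moreover $|\phi-\phi_0-\chi|=|\phi-\phi_0|\zeta$. Use this equality when $\zeta\le1$ and the triangle inequality otherwise. With (3.3), this gives
$$|\mathbb E\phi-\phi_0|\lesssim\mathbb E\big[U\min\{\zeta,1\}\big]+\beta\,\mathbb E\min\{\zeta,\zeta^2\}.\tag{3.4}$$

We claim that the splitting can be chosen so that
$$|A_1|_\nu\le1,\qquad\beta\lesssim bT+\mu_\nu^{(1)}.\tag{3.5}$$
Take $A_1=0$ in case (a) and $A_1=A$ in case (b). In case (c), $b=0$ forces $\phi=\phi_0=0$, so assume $b>0$. Let $A_1$ be the part of the singular value decomposition of $A$ with singular values larger than $bT$. Then $|A_0|_{\rm op}\le bT$. Each retained singular value is at most its square divided by $bT$, so Cauchy–Schwarz gives
$$|s(A_1)|\le\frac{|ARy|\,|A^*R^*y|}{bT}=\frac{|1+t|^2\,|AR_yy|\,|A^*R_y^*y|}{bT}.$$
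By Markov's inequality, the bounds
$$|1+t|\lesssim T,\qquad|AR_yy|\,|A^*R_y^*y|\lesssim b^2,\qquad|s(A_1)-s_0(A_1)|\lesssim\mu^{(1)}_{\rm HS}$$
hold simultaneously with positive probability. Hence the deterministic number $s_0(A_1)$ is $O(bT+\mu_{\rm HS}^{(1)})$. This proves (3.5).

For this splitting, $\|U\|_{L^q}\lesssim\mu_\nu^{(q)}$, and (3.1) follows from (3.3). For (3.2), insert (3.5) in (3.4) and use
$$\mathbb E[U\min\{\zeta,1\}]\le\|U\|_{L^r}\|\zeta\|_{L^r}^{r-1},\qquad\mathbb E\min\{\zeta,\zeta^2\}\lesssim\min\{1,\|\zeta\|_{L^r}^r\}\le\|\zeta\|_{L^r}^{r-1}.$$
The term $bT$ is multiplied by $\|\zeta\|^r_{L^r}$, and the term $\mu_\nu^{(1)}$ by $\|\zeta\|^{r-1}_{L^r}$. ∎

The next lemma explains the choice (1.2). The corresponding Gaussian vector satisfies (3.2) with the moduli of any vector that has the same second moment.

**Lemma 3.2.** *Decompose $S=mm^*+C$ as in (1.2). Let $g$ be complex Gaussian with mean $m$ and covariance $C$, and let $b'$ be the quantity $b$ of Lemma 3.1 for $g$. If $b'\lesssim1$ and $\mu_{\rm op}^{(r)}\le1$, then*
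$$|\mathbb E\phi(g)-\phi_0|\lesssim\big(\mu_\nu^{(r)}+b'\mu_{\rm op}^{(r)}\big)\big(\mu_{\rm op}^{(r)}\big)^{r-1}.$$
*All moduli in this statement are those of $y$.*

*Proof.* Put $\lambda_1:=|m|^2$ and $\lambda_2:=|C|_{\rm op}$. If $\lambda_2=0$, then $\phi(g)=\phi_0$, so assume $\lambda_2>0$. Wick's formula gives
$$\operatorname{Var}(g^*Bg)=\operatorname{Tr}(CBCB^*)+|C^{1/2}Bm|^2+|C^{1/2}B^*m|^2.$$
The $L^2$ moduli of $g$ are therefore $O(\sqrt{\lambda_1\lambda_2})$ for Hilbert–Schmidt tests and $O(\sqrt{\lambda_1\lambda_2}+|C|_{\rm HS})$ for operator tests. By (3.2) for $g$, with exponent $2$,
$$|\mathbb E\phi(g)-\phi_0|\lesssim\lambda_1\lambda_2+\sqrt{\lambda_1\lambda_2}\,|C|_{\rm HS}+b'|C|_{\rm HS}^2.\tag{3.6}$$

The variance is also at most $\lambda_2\operatorname{Tr}(S(B^*B+BB^*))$. For $B=R$ and $B=RAR$, this is $O(\lambda_2T)$ by Lemma 2.1. Apply (3.4) to $g$ with $A_1=0$. Then $\beta\le1$, $\|U\|^2_{L^2}\lesssim\lambda_2T$ and $\|\zeta\|_{L^2}^2\lesssim\lambda_2/T$, so
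$$|\mathbb E\phi(g)-\phi_0|\lesssim\lambda_2.\tag{3.7}$$

Take the smaller of (3.6) and (3.7). Weighted geometric means and Lemma A.1 bound the three resulting terms:
$$\min\{\lambda_2,\lambda_1\lambda_2\}\le\lambda_1^{r-1}\lambda_2\lesssim(\mu_{\rm HS}^{(r)})^r,$$
$$\min\{\lambda_2,\sqrt{\lambda_1\lambda_2}\,|C|_{\rm HS}\}\le\lambda_2\Big(\frac{\lambda_1}{\lambda_2}\Big)^{\frac{r-1}2}|C|_{\rm HS}^{r-1}\le(\lambda_1^{r-1}\lambda_2)^{\frac1r}|C|_{\rm HS}^{r-1}\lesssim\mu_{\rm HS}^{(r)}(\mu_{\rm op}^{(r)})^{r-1},$$
$$b'|C|^2_{\rm HS}\lesssim b'(\mu_{\rm op}^{(r)})^2\le b'(\mu_{\rm op}^{(r)})^r.$$
This proves the lemma. ∎

### 3.2 Gaussian columns

**Proposition 3.3.** *Let $Y$ have independent complex Gaussian columns with arbitrary means $m_i$ and covariances $C_i$. Let $F$ solve (1.1) for these data. For $|E|_{\rm op}\le\varepsilon$,*
$$\big|\mathbb E(YY^*+E-z)^{-1}-F\big|_*\lesssim\max_i|C_i|_{\rm op}\sum_i|C_i|_{\rm HS}.$$

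*Proof.* Let $f(Y):=\operatorname{Tr}\log\mathcal H(Y)$, with the principal logarithm. It is holomorphic in $E$, and $df=\operatorname{Tr}(\mathcal R\,d\mathcal H)$. By (2.1), its Wirtinger derivatives in the coordinates of a column $y$ are
$$\bar\partial_kf=(Gy)_k,\qquad\partial_j\bar\partial_kf=(1-y^*Gy)\,G_{kj}.$$
All first and second derivatives are bounded. Gaussian interpolation along $Y_{N,\alpha}$ therefore gives
$$\frac d{d\alpha}\mathbb Ef(Y_{N,\alpha})=\sum_{i,a}\mathbb E\big[(1-y_{ia}^*Gy_{ia})\operatorname{Tr}(\Gamma_{ia}G)\big],\qquad\Gamma_{ia}:=C_i\otimes(f_af_a^*-I_N/N).$$

The model is invariant under simultaneous permutations of the index $a$ in rows and columns. Hence $\mathbb E\operatorname{Tr}(\Gamma_{ia}G)=0$, and each summand is a covariance. Its first factor is $w$ times a diagonal entry of $\mathcal R$, and $|\Gamma_{ia}|_{\rm HS}\le|C_i|_{\rm HS}$. By (2.4), each summand is $O(\gamma|C_i|_{\rm HS})$. Thus
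$$\frac1N\big|\mathbb Ef(Y_{N,1})-\mathbb Ef(Y_{N,0})\big|\lesssim\gamma\sum_i|C_i|_{\rm HS},$$
uniformly in $N$ and in $|E|_{\rm op}<2\varepsilon$.

By Cauchy's estimate, the same bound holds after applying $\partial_A$, when $|A|_{\rm op}\le1$ and $|E|_{\rm op}\le\varepsilon$. Now $N^{-1}\partial_Af=\operatorname{Tr}(A\langle G\rangle)$. At $\alpha=1$, the model is a direct sum of $N$ copies of $Y$. At $\alpha=0$, we have $\mathbb E\langle G\rangle\to F$. Let $N\to\infty$ and use duality. ∎

### 3.3 Fluctuation and bias

*Proof of Theorems 1.4 and 1.5.* Put $L_{\rm op}^{(q)}:=M_{\rm op}^{(q)}$ and fix $|A|_\nu\le1$. By Theorem 1.2, it suffices to prove
$$\|\operatorname{Tr}A(G-\mathbb EG)\|_{L^q}\lesssim n^{1/(q\wedge2)-1}L_\nu^{(q)},\tag{3.8}$$
$$|\operatorname{Tr}A(\mathbb EG-G_\sharp)|\lesssim L_\nu^{(r)}\big(M_{\rm op}^{(r)}/n\big)^{r-1}.\tag{3.9}$$

Let $y_i:=x_i/\sqrt n$. Its moduli are at most $\mu_\nu^{(q)}:=M_\nu^{(q)}/n$. We apply Lemma 3.1 to $y_i$ conditionally on the other columns, and write $\phi_i,\phi_{i,0},b_i$ for the resulting quantities.

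If $\nu={\rm op}$, we use case (a). If $\nu={\rm HS}$, we use case (b) when $\kappa<n^{-1/2}$, so that $b_i\le\kappa$, and case (c) otherwise. In case (c), $b_i^2$ is the conditional mean of $V_i:=|AGy_i|^2+|A^*G^*y_i|^2$ given the other columns. By (2.1), for every matrix $Y=(y_1,\dots,y_n)$,
$$\sum_iV_i=|AGY|^2_{\rm HS}+|Y^*GA|_{\rm HS}^2\lesssim1.\tag{3.10}$$
In particular, $b_i\lesssim1$ in all three cases, whatever the law of the columns.

*Fluctuation.* Let $\mathcal F_i:=\sigma(y_1,\dots,y_i)$, and let $\mathbb E_i$ integrate over $y_i$ only. The martingale differences of $\operatorname{Tr}AG$ are $\xi_i=-\mathbb E[\phi_i-\mathbb E_i\phi_i\mid\mathcal F_i]$. By (3.1), for $s\in\{q,q\wedge2\}$,
$$\mathbb E\big[|\xi_i|^s\mid\mathcal F_{i-1}\big]\lesssim(\mu_\nu^{(q)})^s+(\mu_{\rm op}^{(q)})^s\,\mathbb E[b_i^s\mid\mathcal F_{i-1}].$$
In cases (a) and (b), Theorem A.2(i)–(ii) gives (3.8) at once.

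Consider case (c). If $q\le2$, then (3.10) and Hölder's inequality give $\sum_i\mathbb Eb_i^q\lesssim n^{1-q/2}$, and Theorem A.2(i) yields (3.8). If $q\ge2$, then $\sum_i\mathbb Eb_i^q\lesssim1$. Moreover, by Theorem A.2(iii),
$$\Big\|\sum_i\mathbb E[b_i^2\mid\mathcal F_{i-1}]\Big\|_{L^{q/2}}=\Big\|\sum_i\mathbb E[V_i\mid\mathcal F_{i-1}]\Big\|_{L^{q/2}}\lesssim1.$$
Theorem A.2(ii) then bounds the fluctuation by $O(\sqrt n\,\mu_{\rm HS}^{(q)}+\mu_{\rm op}^{(q)})$, which is (3.8).

*Bias when $M_{\rm op}^{(r)}\le n$.* Let $g_i$ be independent complex Gaussian vectors with the means and covariances (1.2). For $\alpha\in[0,1]$, form a matrix whose columns are, independently, $y_i$ with probability $\alpha$ and $g_i$ otherwise. Let $G_\alpha$ be its resolvent.

The expectation $\mathbb E\operatorname{Tr}AG_\alpha$ is affine in the law of each column. Also, $y_i$ and $g_i$ have the same second moment, and hence the same $\phi_{i,0}$. Therefore
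$$\frac d{d\alpha}\mathbb E\operatorname{Tr}AG_\alpha=\sum_i\mathbb E\big[(\phi_i(g_i)-\phi_{i,0})-(\phi_i(y_i)-\phi_{i,0})\big],$$
where the other columns are drawn from the mixture. Lemmas 3.1 and 3.2 give
$$\Big|\frac d{d\alpha}\mathbb E\operatorname{Tr}AG_\alpha\Big|\lesssim\Big(n\mu_\nu^{(r)}+\mu_{\rm op}^{(r)}\sum_i\mathbb E[b_i+b_i']\Big)(\mu_{\rm op}^{(r)})^{r-1}.$$
The sum is $2n$ in case (a) and at most $2n\kappa$ in case (b). In case (c), (3.10) for the mixture gives $\sum_i\mathbb E[\alpha b_i^2+(1-\alpha)b_i'^2]\lesssim1$, so
$$\sum_i\mathbb E[b_i+b_i']\lesssim\sqrt n\,\big(\alpha^{-1/2}+(1-\alpha)^{-1/2}\big).$$
Integrating in $\alpha$ bounds $|\operatorname{Tr}A(\mathbb EG_1-\mathbb EG_0)|$ by the right-hand side of (3.9).

Here $G_1$ has the law of $G$, and $G_0$ has Gaussian columns. Proposition 3.3 and Lemma A.1 give
$$|\mathbb EG_0-G_\sharp|_*\lesssim n\,\mu_{\rm HS}^{(1)}\mu_{\rm op}^{(1)}\le M_\nu^{(r)}\big(M_{\rm op}^{(r)}/n\big)^{r-1}.$$
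Since $|A|_{\rm op}\le1$, this proves (3.9).

*Bias when $M_{\rm op}^{(r)}>n$.* Put $G_\emptyset:=(E-z)^{-1}$. Woodbury's identity reads
$$G-G_\emptyset=-w\,G_\emptyset\,Y\mathcal R_{22}Y^*\,G_\emptyset.$$
This difference has rank at most $n$ and bounded norm. Also, the Hermitian and skew-Hermitian parts of $Y\mathcal R_{22}Y^*$ (the latter divided by $\mathrm i$) lie between $\pm c^{-1}YY^*$. Recall that $-B\preceq T\preceq B$ implies $|T|_{\rm HS}\le|B|_{\rm HS}$, because $\operatorname{Tr}((B-T)(B+T))\ge0$. Taking expectations,
$$|\mathbb EG-G_\emptyset|_*\lesssim n,\qquad|\mathbb EG-G_\emptyset|_{\rm HS}\lesssim\min\Big\{\sqrt n,\Big|\sum_iS_i\Big|_{\rm HS}\Big\}\le n\kappa.$$
The same bounds hold for $\mathbb E\langle G\rangle$ in the model $Y_{N,0}$, where the rank is at most $nN$ and $\mathbb E\langle YY^*\rangle=\sum_iS_i$. They pass to the limit $G_\sharp$. The bias is thus $O(L_\nu^{(r)})$, which implies (3.9). ∎

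### 3.4 Resolvent sandwiches

*Proof of Corollary 1.6.* By linearity, take $|A|_{\rm op}=1$. With $E=tA$, the function $t\mapsto\operatorname{Tr}B(G-G_\sharp)$ is holomorphic on $|t|<2\varepsilon$. Its derivative at $0$ is $-\operatorname{Tr}B(G^zAG^z-\mathcal T_\sharp[A])$. Apply Cauchy's formula on $|t|=\varepsilon$, Minkowski's inequality, and the bounds just proved. The argument for $\tilde G$ is identical. ∎

### 3.5 Lower bounds

*Proof of Proposition 1.7.*

*Part 1.* Let $x_i=\sqrt{n\rho_i}\,e_i$, with i.i.d. $\rho_i\ge0$ of mean one. Then $\Sigma_i=ne_ie_i^*$ and $M^{(q)}_{\rm op}=n\|\rho_1-1\|_{L^q}$. The first model has $\rho_i=1$, so $\operatorname{Tr}G^z=n/2$. Put $\eta:=M/n$. By the triangle inequality, it suffices to find a second model with $\|\rho_1-1\|_{L^q}=\eta$ and
$$\|W\|_{L^q}\gtrsim(n\eta^r)^{1/r}+n\eta^r,\qquad W:=\sum_i\Big(\frac1{1+\rho_i}-\frac12\Big).$$

For $q\ge2$, take $\rho_i=1\pm\eta$ with equal probabilities. Then $\mathbb EW\ge n\eta^2/8$ and $\operatorname{Var}W\ge n\eta^2/16$.

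For $q<2$, let $\rho_i$ equal $0$ or $2$ with probability $\eta^q/2$ each, and $1$ otherwise. Then $\mathbb EW=n\eta^q/6$, which suffices if $n\eta^q\ge1$. If $n\eta^q<1$, exactly one $\rho_i$ differs from $1$ with probability at least $n\eta^q/e$. On that event, $|W|\ge1/6$.

*Part 2.* Let $x_i=\sqrt{\rho_i}\,g_i$ with $g_i\sim\mathcal N(0,I_n)$, all variables being independent. The first model has $\rho_i=1$. The second has $\rho_i=1\pm\eta$ with equal probabilities, where $\eta:=M/\sqrt n$. In both, $M_{\rm HS}^{(q)}\lesssim1+\eta\sqrt n\lesssim M$.

Conditionally on $\rho$, we have $M^{(2)}_{\rm op}\lesssim\sqrt n$ and $\Lambda_{\rm op}\le4/n$. Theorem 1.4 gives $\|\operatorname{Tr}G^z-ns_\rho\|_{L^2}\lesssim1$, where $s_\rho>0$ solves
$$\Psi_\rho(s):=s+\frac1n\sum_i\frac{\rho_is}{1+\rho_is}=1.$$
In the first model the root is $s_*=(\sqrt5-1)/2$. In the second, $1\le\Psi'_\rho\le3$ and strict concavity in $\rho_i$ give
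$$\mathbb E|s_\rho-s_*|\ge\tfrac13|\mathbb E\Psi_\rho(s_*)-1|\gtrsim\eta^2.$$
For any $a$, the two errors thus add up to at least $(cM^2-c^{-1})/\sqrt n$. This is $\gtrsim M^2/\sqrt n$ once $M\ge M_0$.

*Part 3.* Write $n=kp$, and let each vector $\sqrt p\,e_j$ occur $k$ times as a deterministic column. Then $G^z=I_p/2$. Moreover $\tilde G^z=sI_p$, where
$$\frac1s=2-\ell,\qquad\ell=\frac s{k+s},$$
and every leverage equals $\ell$. Hence $s-\frac12\asymp\ell\asymp1/k$. It follows that $|G^z-\tilde G^z|_*\asymp p/k\asymp\Lambda_{\rm op}$. Since $|\Sigma|^\infty_{\rm op}/n=1/k$, also $|G^z-\tilde G^z|_{\rm HS}\asymp\sqrt p/k\asymp\Lambda_{\rm HS}$. ∎

## Appendix A. Auxiliary results

The second inequality below extends the spectral-spread estimate [Lou, Lemma 3.11] from $L^2$ to $L^1$, up to a constant.

**Lemma A.1.** *Let $S=\mathbb E[yy^*]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_2:=0$ if $p=1$. With the moduli of Section 3.1, and for $r\in[1,2]$,*
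$$\lambda_1^{r-1}\lambda_2\lesssim(\mu_{\rm HS}^{(r)})^r,\qquad\Big(\sum_{j\ge2}\lambda_j^2\Big)^{1/2}\lesssim\mu_{\rm op}^{(1)}.$$

*Proof.* Assume $p\ge2$ and work in an eigenbasis of $S$. Let $W_k$ be the $2\times2$ principal block of $yy^*-S$ on the indices $\{2k-1,2k\}$. Testing it on a unit vector orthogonal to $(y_{2k-1},y_{2k})$ shows that $|W_k|_{\rm op}\ge\lambda_{2k}$ pointwise.

Put $W:=W_1$. Then
$$|y_2|^2=\lambda_2+W_{22}\le2|W|_{\rm op},\qquad\lambda_1|y_2|^2=|W_{12}|^2-W_{11}|y_2|^2\le3|W|_{\rm op}^2.$$
Hence $\lambda_1^{r-1}|y_2|^2\le3|W|_{\rm op}^r$. Each of the four entries of $W$ has $L^r$ norm at most $\mu_{\rm HS}^{(r)}$. Taking expectations proves the first inequality.

For each $k$, choose an entry $\omega_k$ of $W_k$ with $\mathbb E|\omega_k|\ge\lambda_{2k}/4$. For any signs $\epsilon_k$, the sum $\sum_k\epsilon_k\omega_k$ is a centered quadratic form whose matrix has operator norm one. Averaging over the signs, Khintchine's and Jensen's inequalities give
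$$\mu^{(1)}_{\rm op}\gtrsim\mathbb E\Big(\sum_k|\omega_k|^2\Big)^{1/2}\ge\frac14\Big(\sum_k\lambda_{2k}^2\Big)^{1/2}.$$
Finally, $\sum_{j\ge2}\lambda_j^2\le2\sum_k\lambda_{2k}^2$. ∎

**Theorem A.2 (Martingale inequalities [vBE65, Bur73]).** *Let $(\xi_i)$ be martingale differences for a filtration $(\mathcal F_i)$, and let $V_i\ge0$ be arbitrary random variables. With constants depending only on $q$:*

- *(i) for $1\le q\le2$, $\ \mathbb E|\sum_i\xi_i|^q\lesssim\sum_i\mathbb E|\xi_i|^q$;*
- *(ii) for $q\ge2$, $\ \mathbb E|\sum_i\xi_i|^q\lesssim\mathbb E\big(\sum_i\mathbb E[|\xi_i|^2\mid\mathcal F_{i-1}]\big)^{q/2}+\sum_i\mathbb E|\xi_i|^q$;*
- *(iii) for $q\ge2$, $\ \|\sum_i\mathbb E[V_i\mid\mathcal F_{i-1}]\|_{L^{q/2}}\lesssim\|\sum_iV_i\|_{L^{q/2}}$.*
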